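\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Normless Steepest Descent:\\ The Closure of Mirrorless Mirror Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirrorless Mirror Descent freezes the gradient and follows a Riemannian metric tensor, which need not be a Hessian. We determine which locally Lipschitz velocity laws are limits of this method. In dimension $d\ge3$, every odd, homogeneous descent law is one, with no loss in the bounds on the metric. Steepest Descent for any strictly convex norm is also a limit, although Hessian metrics only give laws that are linear in the gradient. As a consequence, a single non-Hessian metric solves all normalized $\ell_\infty$-smooth convex problems to a fixed accuracy in $O(1)$ iterations, while Mirror Descent needs $\Omega(d)$ iterations for \emph{every} potential and constant stepsize.
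\end{abstract}

\section{Introduction}

Mirror Descent \citep{ny}, Natural Gradient Descent \citep{amari} and Steepest Descent are the three standard ways to adapt gradient descent to a non-Euclidean geometry. They describe the geometry by a potential, a metric tensor and a norm, respectively \citep[see][]{glss}. \citet{gws} obtained the first two as discretizations of one Riemannian gradient flow. Their version of Mirror Descent makes sense for every metric tensor, and they asked for non-Hessian metric tensors for which it is useful. Steepest Descent appears to lie outside this picture, since a metric tensor acts linearly on the gradient and a method such as sign descent does not.

In this paper we ask how large the mirrorless family is. Which methods can it approximate, using a smooth metric tensor that is chosen \emph{before} the objective? There are three evident constraints: the velocity must scale with the gradient, must reverse with the gradient, and must respect the bounds on the metric. Our main result is that in dimension at least three there are no others (Section~\ref{sec:limits}). In particular, Steepest Descent is a limit of Mirrorless Mirror Descent, uniformly over all starting points and bounded gradients.

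The reason is that a mirrorless step averages the inverse metric along a path, and the path depends on the gradient. We fill space with thin walls that stop the paths of one narrow cone of gradients and let all other paths through. A stopped path slides along the wall at a velocity that we can prescribe (Section~\ref{sec:construction}).

As a consequence, giving up the potential can save a factor of the dimension in the number of gradient queries (Section~\ref{sec:faster}). This answers the question of \citeauthor{gws} in the first-order oracle model in which they proposed the method. Our metric tensors oscillate on many scales, and we make no claim that their updates are cheap to compute.

\subsection{Background: Mirrorless Mirror Descent}

We write $|\cdot|$ for the Euclidean norm and its operator norm. It is convenient to describe a metric tensor $H$ by its inverse $P=H^{-1}$. Fix a compact convex set $\cK$ of positive definite $d\times d$ matrices, with nonempty interior among symmetric matrices, and let $0\prec\alpha I\preceq K\preceq\beta I$ for all $K\in\cK$. A \emph{medium} is a smooth map $P:\R^d\to\cK$. The Riemannian Gradient Flow of an objective $F$ is
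\begin{equation}\label{eq:gf}\tag{GF}
\dot w=-P(w)\nabla F(w).
\end{equation}
Let $\Phi_P(w,g)$ be the position at time $1$ of the solution of $\dot x=-P(x)g$ with $x(0)=w$. Mirrorless Mirror Descent with stepsize $\eta$ is
\begin{equation}\label{eq:mmd}\tag{MMD}
w^{(k+1)}=\Phi_P\big(w^{(k)},\eta\nabla F(w^{(k)})\big).
\end{equation}
If $H=\nabla^2\psi$, then $\nabla\psi(\Phi_P(w,g))=\nabla\psi(w)-g$, and this is classical Mirror Descent \citep[Theorem 1]{gws}. For every medium, averaging along the path and reversing time give
\begin{equation}\label{eq:basic}
w-\Phi_P(w,g)\in\cK g:=\{Kg:K\in\cK\},\qquad \Phi_P(\Phi_P(w,g),-g)=w.
\end{equation}

\subsection{Background: Steepest Descent}

For a strictly convex norm $\|\cdot\|$ with dual $\|\cdot\|_*$, Steepest Descent is
\begin{equation}\label{eq:sd}\tag{SD}
w^{(k+1)}=w^{(k)}-\eta V\big(\nabla F(w^{(k)})\big),\qquad V(g)=\nabla\tfrac12\|g\|_*^2 .
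\end{equation}
The map $V$ is continuous, odd and homogeneous of degree one, and $\ip{g}{V(g)}=\|g\|_*^2$. It is linear only when the norm comes from an inner product. As $p\to\infty$, the maps for the $\ell_p$ norms converge pointwise to sign descent, $V(g)=\|g\|_1\operatorname{sign}(g)$. Those for the Schatten norms converge to spectral descent \citep[see][]{bn}.

\section{Taking Limits of Metric Tensors}\label{sec:limits}

Let $V:\R^d\times\R^d\to\R^d$ be locally Lipschitz. We say that the updates of media $P_n$ \emph{converge to the law $V$} if $\Phi_{P_n}\to\Phi$ locally uniformly and, for all $w$ and $g$, the curve $x(t)=\Phi(w,tg)$, $t\ge0$, solves $\dot x=-V(x,g)$. When $V$ does not depend on $w$, this says that $\Phi(w,g)=w-V(g)$.

\subsection{Natural Gradient Descent and Mirror Descent}

Neither classical method can produce a nonlinear law. The Natural Gradient step $-P(w)g$ is linear in $g$, and so is any pointwise limit of such steps. Mirror Descent satisfies
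\[
\Phi(\Phi(w,tg),tg')=\Phi(w,t(g+g')),
\]
and this identity survives locally uniform limits. Differentiating at $t=0$ gives $V(w,g+g')=V(w,g)+V(w,g')$.

\subsection{Mirrorless Mirror Descent}

Without a potential, only the constraints \eqref{eq:basic} remain.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and let $V$ be locally Lipschitz. There are media $P_n$ whose updates converge to the law $V$ if and only if
\begin{equation}\label{eq:adm}
V(w,g)\in\cK g\quad\text{and}\quad V(w,\lambda g)=\lambda V(w,g)\qquad\text{for all }w,g\in\R^d,\ \lambda\in\R.
\end{equation}
In that case, given any medium $P_\circ$, the $P_n$ can be chosen to have two further properties.
\begin{enumerate}
\item[(a)] For every $F$ with Lipschitz gradient and every initial point, the solutions of \eqref{eq:gf} converge to the solution of $\dot w=-V(w,\nabla F(w))$, uniformly on bounded time intervals.
\item[(b)] In every ball, the volume of $\{P_n\neq P_\circ\}$ tends to zero.
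\end{enumerate}
\end{theorem}

We derive this from the following periodic statement, which is proved in Section~\ref{sec:construction}.

\begin{proposition}\label{prop:periodic}
Let $d\ge3$. Let $V$ be continuous and satisfy \eqref{eq:adm}, let $P_\circ$ be a medium, and suppose that both are $p\Z^d$-periodic in $w$. For all $T,\eps>0$ there is a $p\Z^d$-periodic medium $P$, differing from $P_\circ$ on volume less than $\eps$ per period cell, with the following property. For every $T$-Lipschitz $g:[0,T]\to\R^d$ with $|g|\le T$, every solution of $\dot w=P(w)g$ satisfies
\begin{equation}\label{eq:track}
\max_{0\le t\le T}\Big|\int_0^t\big(\dot w(s)-V(w(s),g(s))\big)\,ds\Big|<\eps .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the updates converge. Then $\Phi(w,tg)=w-tV(w,g)+o(t)$ as $t\downarrow0$, so $V$ is positively homogeneous. Both properties \eqref{eq:basic} pass to $\Phi$. Applied to $tg$, the first gives $V(w,g)\in\cK g$ and the second gives $V(w,g)+V(w,-g)=0$.

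Conversely, assume \eqref{eq:adm}. Let $\pi_n:\R^d\to\R^d$ be smooth, periodic, and equal to the identity on the ball of radius $n$. Obtain $P_n$ by applying Proposition~\ref{prop:periodic} to $V(\pi_n(w),g)$ and $P_\circ\circ\pi_n$, with $T=n$ and $\eps=1/n$. This gives (b). Now drive $P_n$ either by a constant $-g$ or by $-\nabla F(w(t))$. For bounded data and bounded times, the solutions are bounded and the driving terms are bounded and Lipschitz, all uniformly in $n$. So \eqref{eq:track} applies for large $n$. Gr\"onwall's inequality then gives convergence of the updates, and (a).
\end{proof}

\begin{corollary}\label{cor:sd}
Let $d\ge3$, and let $V(g)$ be continuous, odd and homogeneous of degree one, with $\ip{g}{V(g)}>0$ for $g\ne0$. There are smooth periodic metric tensors $P_n^{-1}$, with eigenvalues bounded above and below independently of $n$, such that $\Phi_{P_n}(w,g)\to w-V(g)$ uniformly over $w\in\R^d$ and bounded $g$. They are Euclidean outside sets whose density tends to zero.
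\end{corollary}

\begin{proof}
For unit $g$, the matrix $K=V(g)V(g)^\top/\ip{g}{V(g)}+I-gg^\top$ is positive definite, depends continuously on $g$, and satisfies $Kg=V(g)$. Hence \eqref{eq:adm} holds with $\cK=\{\alpha I\preceq K\preceq\beta I\}$ for some $\alpha<1<\beta$. Apply Proposition~\ref{prop:periodic} with $P_\circ=I$.
\end{proof}

The corollary covers \eqref{eq:sd} for every strictly convex norm. A diagonal sequence gives sign descent and spectral descent as pointwise limits. The corollary also shows how far apart the two discretizations of \citet{gws} can be. For the same metric tensors, the mirrorless step is nearly a Steepest Descent step from \emph{every} point, while the Natural Gradient step is exactly a Euclidean gradient step from \emph{most} points.

\subsection{Contrast With Prior Work}

If the metric may depend on the objective, the question is easy. Away from equilibria, every vector field along which $F$ strictly decreases is a Riemannian gradient field of $F$ \citep{bcf}, by linear algebra like that in the last proof. Theorem~\ref{thm:main} requires one metric for all objectives. At each point, a single matrix must therefore serve all gradients.

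The closest geometric result is due to \citet{bbf}, who showed that smooth isotropic Riemannian metrics are dense among Finsler metrics for $\Gamma$-convergence of path energies. That convergence concerns minimizing paths and does not control gradient flows. Indeed, in an isotropic metric the velocity is always parallel to the Euclidean gradient. Our limits also need not come from any Finsler metric, since $V(w,\cdot)$ need not be a gradient, or even monotone.

In the theory of gradient systems, $V$ is called an effective kinetic relation. \citet{mmp} analyze an oscillating metric in dimension one, where the effective relation is linear. They also discuss nonlinear relations that arise from oscillating \emph{energies} and from diffusion through a thin membrane. Here only the metric varies, and we identify all locally Lipschitz relations that can result when $d\ge3$.

In optimization, the first property in \eqref{eq:basic} is what \citet{gws} use to prove linear convergence on smooth, strongly convex problems. \citet{kwr} study non-Hessian flows that are time changes of Hessian flows. \citet{vb} replace the link function by a non-conservative operator, at the price of additional error terms. \citet{barakat} show that a non-Hessian geometry can cause linear regret online. We know of no earlier result in which a non-Hessian metric outperforms every potential in \eqref{eq:mmd}.

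Our construction borrows three classical ideas: sliding motion along a discontinuity \citep{filippov}, iterated lamination of composite materials \citep{milton}, and shifted systems of cubes such that each point is missed by few of them \citep{ostrand}. The new ingredient is a laminate that responds to only one gradient direction (Lemmas~\ref{lem:walls} and~\ref{lem:select}).

\section{Constructing the Metric Tensor}\label{sec:construction}

This section proves Proposition~\ref{prop:periodic}. Rescaling $w$ and $g$ by the same factor, we may take $p=1$. We fix $T$ and $V$, and all media now live on the torus $\T=\R^d/\Z^d$.

\subsection{Trajectories and Their Limits}

A \emph{trajectory} is a pair of Lipschitz curves $w:[0,T]\to\T$ and $g:[0,T]\to\R^d$ such that $g$ is $T$-Lipschitz, $|g|\le T$, and $\dot w\in\cK g$ almost everywhere. We use the standard closure property of differential inclusions \citep{ac} in the following form.

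\begin{lemma}\label{lem:closure}
Let $\mathcal V(w,g)\subseteq\R^d$ be nonempty, convex and uniformly bounded, with closed graph. Suppose that trajectories $(w_j,g_j)$ converge uniformly to $(w,g)$, and that $\dot w_j\in\mathcal V(w_j,g_j)$ a.e.\ on a measurable set $E_j$. If $1_{E_j}\to\theta$ and $1_{E_j}\dot w_j\to u$ weak-$*$ in $L^\infty$, then $u\in\theta\,\mathcal V(w,g)$ a.e.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $\theta$ and $u$. Given $z\in\R^d$, take any $b>\max\{\ip zv:v\in\mathcal V(w(t),g(t))\}$. Since the graph is closed, $\ip{z}{1_{E_j}\dot w_j}\le b\,1_{E_j}$ a.e.\ on a fixed interval around $t$, for all large $j$. Hence $\ip{z}{u(t)}\le b\,\theta(t)$. The claim follows by separation.
\end{proof}

By this lemma and Arzel\`a--Ascoli, the trajectories form a compact metric space $\cX$ under uniform convergence. Let $\Sol(P)\subseteq\cX$ consist of the trajectories with $\dot w=P(w)g$. For sets $\cS_j\subseteq\cX$, let $\limsup\cS_j$ be the set of subsequential limits of their elements.

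A family $\cM$ of media \emph{attains} a closed set $\cS\subseteq\cX$ if $\limsup\Sol(P_j)\subseteq\cS$ for some sequence $P_j\in\cM$. By compactness, this holds if and only if every neighborhood of $\cS$ contains $\Sol(P)$ for some $P\in\cM$. Two principles will let us nest and combine constructions.
\begin{description}
\item[Diagonalization.] If $\cM$ attains every $\cS_j$ and $\limsup\cS_j\subseteq\cS$, then $\cM$ attains $\cS$. Indeed, each open neighborhood of $\cS$ contains $\cS_j$ for large $j$.
\item[Locality.] Suppose that $\limsup\Sol(P_j)\subseteq\cS$, and that trajectories $(w_j,g_j)\to(w,g)$ satisfy $\dot w_j=P_j(w_j)g_j$ on an interval $J$. Then $(w,g)$ agrees on $J$ with an element of $\cS$. To see this, extend each $w_j|_J$ to a solution on $[0,T]$ and pass to a subsequence.
\end{description}
For an open set $U\subseteq\T$ and $\nu\in(0,\infty]$, let $\cM(P,U,\nu)$ be the family of media that differ from $P$ only on a subset of $U$ of volume less than $\nu$.

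\subsection{Walls Made of Walls}

Fix a medium $P$ and a matrix $Q\in\cK$, and write
\[
v_\lambda=v_\lambda(w,g)=(1-\lambda)P(w)g+\lambda Qg .
\]
A thin wall of material $Q$ with normal $n_1$ stops a path when $\ip{n_1}{v_0}$ and $\ip{n_1}{v_1}$ have opposite signs. The path then slides with the velocity $v_{\lambda_1}$ that is orthogonal to $n_1$. We next build walls with normal $n_2$ out of a fine array of the first walls. These stop a path only if the root $\lambda_2$ of $\ip{n_2}{v_\lambda}$ lies between $0$ and $\lambda_1$. Each level of nesting thus imposes one more test on the gradient.

To make this precise, fix nonzero rational vectors $n_1,\dots,n_m$. A \emph{chain} at $(w,g)$ is a sequence
\[
1\ge\lambda_1\ge\dots\ge\lambda_m\ge0\qquad\text{with}\qquad\ip{n_k}{v_{\lambda_k}}=0\ \text{ for all }k .
\]
Let $\Lambda_m(w,g)$ be the largest last term of a chain, or $0$ if there is no chain. This function is upper semicontinuous. Let $O_m$ be the open set of $(w,g)$ at which all the affine functions $\lambda\mapsto\ip{n_k}{v_\lambda}$ are nonconstant and their roots satisfy $1>\lambda_1>\dots>\lambda_m>0$. On $O_m$, the function $\Lambda_m=\lambda_m$ is continuous. We set $\Lambda_0=1$ and let $O_0$ be the whole space.

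For open $U\subseteq\T$, let $\cS_m(U)$ consist of the trajectories such that, at almost every time, $\dot w=v_\lambda$ for some $\lambda\in[0,\Lambda_m]$, where
\[
\lambda=0\ \text{ if }w\notin\overline U,\qquad\qquad\lambda=\Lambda_m\ \text{ if }w\in U\text{ and }(w,g)\in O_m .
\]
The permitted values of $\lambda$ form an interval with a lower semicontinuous left endpoint and an upper semicontinuous right endpoint. So $\cS_m(U)$ is closed, by Lemma~\ref{lem:closure}.

\begin{lemma}\label{lem:walls}
For all $m\ge1$, open $U$ and $\nu>0$, the family $\cM(P,U,\nu)$ attains $\cS_m(U)$.
\end{lemma}

\begin{proof}
First, $\cM(P,U,\infty)$ attains $\cS_0(U)$. For this, take $P_j=P+\chi_j(Q-P)$, where the smooth functions $0\le\chi_j\le1$ are supported in $U$ and eventually equal $1$ on each compact subset of $U$.

We proceed by induction. Scale $n=n_m$ to be an integer vector, and for $j\ge2$ put
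\[
I_j=\bigcup_{i\in\Z}\Big(\frac ij,\frac ij+\frac1{j^2}\Big),\qquad U_j=\{w\in U:\ip nw\in I_j\}.
\]
The volume of $U_j$ is at most $1/j$. By induction, $\cM(P,U,\nu)$ attains $\cS_{m-1}(U_j)$ for all $j>1/\nu$. By diagonalization, it suffices to show that any limit $(w,g)$ of trajectories $(w_j,g_j)\in\cS_{m-1}(U_j)$ lies in $\cS_m(U)$. Clearly $\dot w=v_0$ a.e.\ while $w\notin\overline U$.

Lift $w_j$ to $\R^d$, and put $s_j=\ip n{w_j}$ and $E_j=\{t:s_j(t)\in\overline{I_j}\}$. Off $E_j$ we have $\dot w_j=v_0(w_j,g_j)$. Pass to a subsequence along which $1_{E_j}\to\theta$ and $1_{E_j}\dot w_j\to u$ weak-$*$. By Lemma~\ref{lem:closure}, at almost every time there is $\mu\in[0,\Lambda_{m-1}]$ with
\[
u=\theta v_\mu,\qquad \dot w=(1-\theta)v_0+u=v_{\theta\mu}.
\]
For any times $t<t'$, a change of variables gives
\[
\int_t^{t'}1_{E_j}\ip n{\dot w_j}=\int_{s_j(t)}^{s_j(t')}1_{\overline{I_j}}(s)\,ds\longrightarrow0 .
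\]
Hence $\theta\ip n{v_\mu}=0$ a.e. If $\theta\mu>0$, then $\Lambda_{m-1}\ge\mu>0$, so there is a chain of length $m-1$ ending in $\Lambda_{m-1}$ (the empty chain if $m=1$), and $\mu$ extends it. Thus $\theta\mu\le\Lambda_m$ in all cases.

Finally, suppose that $w(t_0)\in U$ and $(w(t_0),g(t_0))\in O_m$. Near this point, $\ip n{v_0}$ and $\ip n{v_{\Lambda_{m-1}}}$ have strictly opposite signs. Say the first is positive. On a fixed interval around $t_0$, and for large $j$, we then have $\dot s_j<0$ a.e.\ while $s_j\in I_j$, and $\dot s_j>0$ a.e.\ while $s_j\notin\overline{I_j}$. So $s_j$ cannot cross a component of $I_j$ upwards, nor a gap between components downwards. Its oscillation on the interval is therefore at most $2/j$. In the limit, $\ip n{\dot w}=0$ a.e.\ near $t_0$, which forces $\theta\mu=\lambda_m=\Lambda_m$.
\end{proof}

\subsection{Which Gradients Are Stopped?}

We now choose the normals so that a chain exists only near one prescribed direction. This is the one step that needs $d\ge3$. Write $\angle(g,g_0)$ for the angle between the lines $\R g$ and $\R g_0$.

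\begin{lemma}\label{lem:select}
For every $\kappa\in(0,1)$ there are $\rho\in(0,1)$ and $\delta_0>0$ with the following property. Let $A,Q_0\in\cK$, let $|g_0|=1$, and let $0<\delta\le\delta_0$. Then there are $Q\in\cK$ with $|Q-Q_0|<\kappa$, and nonzero rational vectors $n_1,\dots,n_m$ with $m=4(d-1)$, such that whenever $|P(w)-A|\le\rho\delta$ and $g\ne0$:
\begin{enumerate}
\item[(a)] if $\angle(g,g_0)<\rho\delta$, then $(w,g)\in O_m$ and $\Lambda_m(w,g)\ge1-\kappa$;
\item[(b)] if $\angle(g,g_0)>\delta$, then there is no chain at $(w,g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The material.} Put $M=A^{-1}Q$. Linear dependence of $g_0,Mg_0,M^2g_0$ is an algebraic condition on the symmetric matrix $Q$. Since $d\ge3$, it fails for $Q=A^{1/2}SA^{1/2}$ when $S$ is symmetric with cyclic vector $A^{1/2}g_0$. As $\cK$ is the closure of its interior, we can choose $Q\in\cK$ with $|Q-Q_0|<\kappa$ and
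\[
\Delta(A,Q,g_0):=|M^{-1}g_0\wedge g_0\wedge Mg_0|>0 .
\]
The same $Q$ works for all nearby $(A,Q_0,g_0)$. By compactness we can therefore always arrange that $\Delta\ge\gamma$, where $\gamma>0$ depends only on $\cK$ and $\kappa$. The triples $(A,Q,g_0)$ with $\Delta\ge\gamma$ form a compact set, so all constants below depend only on $\cK$ and $\kappa$.

The vectors $a=Ag_0$ and $b=Qg_0$ span a plane $E$. We have
\[
A^{-1}E\cap Q^{-1}E=\spn(g_0,Mg_0)\cap\spn(M^{-1}g_0,g_0)=\R g_0,
\]
and hence
\begin{equation}\label{eq:inject}
\dist(g,\R g_0)=O\big(\dist(Ag,E)+\dist(Qg,E)\big).
\end{equation}

\emph{The normals.} Define $\sigma,\xi\in E$ by $\ip\sigma a=\ip\sigma b=\ip\xi b=1$ and $\ip\xi a=0$. Let $\zeta_1,\dots,\zeta_{d-2}$ be an orthonormal basis of $E^\perp$, and let $\zeta_{d-1}=0$. For $r=1,2$ put $s_r=1-r\kappa/4$ and $u_r=(1-s_r)a+s_rb$. The list
\[
L_r=(\xi-s_r\sigma+\zeta_i)_{i=1}^{d-1}
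\]
is a basis of $u_r^\perp$. Let $f_1,\dots,f_m$ be the concatenation $L_1,L_1,L_2,L_2$. For a small $\mu>0$, let $n_k$ be a rational vector within $\mu^2$ of $f_k+k\mu\sigma$.

Multiplying $g$ by a nonzero scalar does not change its chains, so we take $|g|=1$ and $\ip g{g_0}\ge0$. We assume that $|P(w)-A|\le c\mu$, where $c\in(0,1)$ is a small constant.

\emph{Nearby gradients are stopped.} For $f_k$ taken from $L_r$,
\[
\ip{f_k+k\mu\sigma}{(1-\lambda)a+\lambda b}=\lambda-s_r+k\mu .
\]
The roots $s_r-k\mu$ decrease with $k$, in steps of at least $\mu$, and lie in $[1-\kappa/2-m\mu,\,1-\kappa/4]$. If $|g-g_0|\le c\mu$, the coefficients of $\ip{n_k}{v_\lambda}$ differ from those above by $O(c\mu+\mu^2)$. For small $c$ and $\mu$, each root moves by less than $\mu/3$. Thus $(w,g)\in O_m$ and $\Lambda_m\ge1-\kappa$.

\emph{Distant gradients are not.} Suppose that a chain exists. Then $\ip{f_k}{v_{\lambda_k}}=O(\mu)$ for every $k$. Put $x_1=v_{\lambda_{d-1}}$ and $x_2=v_{\lambda_{3(d-1)}}$. Each $f\in L_r$ occurs at two indices $k<k'$, and $x_r$ lies on the segment from $v_{\lambda_k}$ to $v_{\lambda_{k'}}$. So $\ip f{x_r}=O(\mu)$ for all $f\in L_r$, which means that
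\[
x_r=t_ru_r+O(\mu)\qquad\text{for some }t_r\in\R .
\]
Since $x_r\in\cK g$, we have $\alpha\le|x_r|\le\beta$. For small $\mu$ it follows that $|t_r|$ is bounded below, and hence so is $|x_1\wedge x_2|$. Both $x_1$ and $x_2$ lie in the span of $P(w)g$ and $Qg$. These last two vectors are therefore linear combinations of $x_1,x_2$ with bounded coefficients. They lie within $O(\mu)$ of $E$, and so does $Ag$. By \eqref{eq:inject}, $\angle(g,g_0)\le C\mu$ for a constant $C\ge1$.

The lemma follows with $\mu=\delta/C$ and $\rho=c/C$.
\end{proof}

\subsection{Changing One Direction}

Let $\PP$ be the space of lines through the origin, and let $B(g_0,\delta)\subseteq\PP$ be the open ball for the distance $\angle$. For $G\subseteq\T\times\PP$, we write $(w,g)\in G$ if $g\ne0$ and $(w,\R g)\in G$. Fix $\eps>0$.

A trajectory \emph{follows $P$} on $G$ if $\dot w=P(w)g$ at almost every time at which $(w,g)\in G$. It is \emph{accurate} on $G$ if $|\dot w-V(w,g)|\le\eps$ at almost every such time. For open $G$, both conditions are closed in $\cX$, by Lemma~\ref{lem:closure}. We will also use the following fact. If $|h|=1$ and $\angle(g,h)\le\alpha/(2\beta)$, then
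\begin{equation}\label{eq:transverse}
\operatorname{sign}(\ip hg)\,\ip h{Kg}\ge\tfrac\alpha2|g|\qquad\text{for all }K\in\cK .
\end{equation}
Thus no medium can hold a path on a hyperplane that is nearly orthogonal to its gradient.

\begin{lemma}\label{lem:one}
There are $\rho\in(0,1)$ and $\delta_0>0$ such that the following holds for every medium $P$, open $U$, $\nu>0$, unit $g_0$ and $0<\delta\le\delta_0$. The family $\cM(P,U,\nu)$ attains the set of trajectories that are accurate on $U\times B(g_0,\rho\delta)$ and follow $P$ outside $\overline U\times\overline B(g_0,\delta)$.
\end{lemma}

\begin{proof}
Take $\rho$ and $\delta_0\le\alpha/(4\beta)$ from Lemma~\ref{lem:select}, for a small $\kappa$. Choose linearly independent integer vectors $h_1,\dots,h_d$ within angle $\alpha/(4\beta)$ of $g_0$. The hyperplanes $N\ip{h_i}w\in\Z$ cut $\T$ into finitely many open cells, whose diameters tend to zero as the integer $N$ grows. Take $N$ so large that $P$ oscillates by at most $\rho\delta$ on each cell.

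In each cell $\Gamma$, pick a point $w_\Gamma$ and a matrix $Q_0\in\cK$ with $Q_0g_0=V(w_\Gamma,g_0)$. Apply Lemma~\ref{lem:select} with $A=P(w_\Gamma)$. By \eqref{eq:adm} and uniform continuity of $V$,
\[
|v_{\Lambda_m}(w,g)-V(w,g)|\le\eps\qquad\text{for }w\in\Gamma,\quad 0<|g|\le T,\quad\angle(g,g_0)<\rho\delta,
\]
provided that $\kappa$, $\delta_0$ and $1/N$ are small enough. The choices of $\kappa$ and $\delta_0$ depend only on $\cK,V,T,\eps$. In particular they do not depend on $P$.

Let $U_{\Gamma,l}=\{w\in U\cap\Gamma:\dist(w,\partial\Gamma)>1/l\}$. For fixed $l$, these sets have disjoint closures. For each cell, take a sequence $P_{\Gamma,j}$ given by Lemma~\ref{lem:walls} on $U_{\Gamma,l}$, dividing the volume $\nu$ among the cells. The media
\[
P_j=P+\sum_\Gamma(P_{\Gamma,j}-P)
\]
belong to $\cM(P,U,\nu)$, and near each point they coincide with a single one of the sequences $P_{\Gamma,j}$. By locality, their limit trajectories are accurate on $\bigcup_\Gamma U_{\Gamma,l}\times B(g_0,\rho\delta)$ and follow $P$ outside $\overline U\times\overline B(g_0,\delta)$.

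Diagonalization as $l\to\infty$ replaces $U_{\Gamma,l}$ by $U\cap\Gamma$. It remains to consider the cell boundaries. While $\R g\in B(g_0,\rho\delta)$, each $\ip{h_i}w$ is locally strictly monotone in time, by \eqref{eq:transverse}. The corresponding times on cell boundaries are therefore isolated, and have measure zero.
\end{proof}

Call an open set $G\subseteq\T\times\PP$ \emph{good} if, for every $\nu>0$, the family $\cM(P_\circ,\T,\nu)$ attains the set of trajectories that are accurate on $G$. The empty set is good, and open subsets of good sets are good. Moreover, if $G$ is good and $\delta\le\delta_0$, then so is
\begin{equation}\label{eq:overwrite}
\Big(G\setminus\big(\overline U\times\overline B(g_0,\delta)\big)\Big)\ \cup\ \big(U\times B(g_0,\rho\delta)\big).
\end{equation}
To see this, take a sequence $P_j$ that witnesses the goodness of $G$ with volume $\nu/2$. Apply Lemma~\ref{lem:one} to each $P_j$, again with volume $\nu/2$, and let $\cS_j$ be the attained set. Elements of $\limsup\cS_j$ are accurate on the first part of \eqref{eq:overwrite} by locality. They are accurate on the second part because accuracy is a closed condition. Diagonalization completes the argument.

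\subsection{Changing All Directions}

The operation \eqref{eq:overwrite} corrects a small ball of directions but may spoil the shell around it. We repair the shell with smaller balls, until only a thin set of directions is left. We then move this set from slab to slab, so that no trajectory stays in it for long.

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
Let $h$ be a unit vector parallel to an integer vector. Parametrize $\PP$ near $h$ by $x\mapsto\R(h+x)$, for $x\in h^\perp\cong\R^{d-1}$. Fix $r\le\delta_0$, independent of $h$, so small that on $[-4r,4r]^{d-1}$ this chart distorts distances by a factor of at most $2$ and stays within angle $\alpha/(2\beta)$ of $h$.

Consider a closed cube $C\subseteq[-3r,3r]^{d-1}$ with side $\ell$ and center $g_0$. It contains $\overline B(g_0,\ell/8)$. There is an odd integer $R\ge3$, depending only on $\rho$ and $d$, such that $B(g_0,\rho\ell/8)$ contains the open concentric cube $C'$ of side $\ell/R$. By \eqref{eq:overwrite}, we may remove $\overline U\times C$ from a good set and then add $U\times C'$, and the result is good.

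\emph{Repairing the shell.} Perform this operation on $C_0=[-2r,2r]^{d-1}$. Then perform it on each of the $R^{d-1}-1$ noncentral closed subcubes of side $4r/R$, and continue in this way for $k\ge2$ generations in total, as for a Sierpi\'nski carpet. No operation removes a central cube that was added earlier. The uncorrected part $Z$ of $C_0$ is a union of $(R^{d-1}-1)^k$ closed cubes from a grid of side $s=4r/R^k$. The same construction works after translation by any $y\in[-r,r]^{d-1}$. So if $G$ is good, then so is
\begin{equation}\label{eq:carpet}
\Big(G\setminus\big(\overline U\times(C_0+y)\big)\Big)\ \cup\ \Big(U\times\big((C_0\setminus Z)+y\big)\Big).
\end{equation}

\emph{Moving the remainder.} Let $y_1,\dots,y_J$ be the points of $s\Z^{d-1}\cap[-r,r]^{d-1}$, so that $J\ge(R^k/4)^{d-1}$. A set of diameter at most $s$ meets at most $3^{d-1}$ grid cubes. Each grid cube is one of the cubes of $Z+y_i$ for at most $(R^{d-1}-1)^k$ indices $i$. Such a set therefore meets $Z+y_i$ for at most $q_kJ$ indices, where
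\[
q_k=12^{d-1}(1-R^{1-d})^k\longrightarrow0 .
\]
Choose a small $\tau\in(0,T]$ for which $\ip hw$ is well defined modulo $\tau$ on $\T$. Arbitrarily small such values exist. Define
\[
U_i=\Big\{w:\ \frac{\ip hw}{\tau}\in\Big(\frac{i-1}J,\frac iJ\Big)+\Z\Big\},\qquad
Y_h=\bigcup_{i=1}^J\Big[\big(\overline{U_i}\times(Z+y_i)\big)\cup\big(\partial U_i\times[-3r,3r]^{d-1}\big)\Big].
\]
Apply \eqref{eq:carpet} successively with $(U,y)=(U_i,y_i)$. Each $U_i$ is disjoint from the closures of the others, and each $C_0+y_i$ contains $[-r,r]^{d-1}$. We conclude that if $G$ is good, then so is
\begin{equation}\label{eq:chart}
\Big(G\cup\big(\T\times(-r,r)^{d-1}\big)\Big)\setminus Y_h .
\end{equation}

\emph{Time spent in the remainder.} For an arbitrary trajectory, call a time \emph{bad} if $(w,g)\in Y_h$ and $|g|\ge\eps$. Divide $[0,T]$ into at most $2T/\tau$ intervals of length at most $\tau$, and consider an interval that contains a bad time. Recall that $g$ is $T$-Lipschitz. If $\tau$ is small in terms of $s,\eps,T$, then throughout this interval $|g|\ge\eps/2$, and $\R g$ stays in a subset of $[-4r,4r]^{d-1}$ of diameter at most $s$. In particular, $\R g$ visits $Z+y_i$ for at most $q_kJ$ indices.

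By \eqref{eq:transverse}, $\ip hw$ is monotone on the interval, with speed between $\alpha\eps/4$ and $\beta T$. It sweeps out a length of at most $\beta T\tau$, of which at most $q_k(\beta T+1)\tau$ belongs to slabs with those indices. The slab boundaries take zero time. Summing over the intervals, the bad times have measure at most
\begin{equation}\label{eq:badtime}
\frac{8T(\beta T+1)}{\alpha\eps}\,q_k .
\end{equation}

\emph{Conclusion.} Choose finitely many vectors $h$ whose cubes $(-r,r)^{d-1}$ cover $\PP$. Their number does not depend on $k$, so we can take $k$ large enough that the bounds \eqref{eq:badtime} sum to at most $\eps$. Starting from the empty set, apply \eqref{eq:chart} once for each $h$. This shows that $G=(\T\times\PP)\setminus\bigcup_hY_h$ is good.

Every trajectory satisfies $|\dot w-V(w,g)|\le2\beta|g|$. For a trajectory that is accurate on $G$, we separate the times in $G$, the times with $|g|<\eps$, and the bad times, and obtain
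\[
\int_0^T|\dot w-V(w,g)|\,dt\le\eps T+2\beta\eps T+2\beta T\eps .
\]
The left side of \eqref{eq:track} is a continuous function on $\cX$. Since $G$ is good, there is $P\in\cM(P_\circ,\T,\eps)$ for which this function is less than $(2+4\beta)T\eps$ on all of $\Sol(P)$. As $\eps$ was arbitrary, the proposition follows.
\end{proof}

\section{Can a Non-Hessian Metric Be Faster?}\label{sec:faster}

Given a norm on $\R^d$, an \emph{instance} is a differentiable convex function $F$ together with a starting point $w^{(0)}$, subject to two normalizations. First, $\|\nabla F(w)-\nabla F(w')\|_*\le\|w-w'\|$ for all $w,w'$. Second, every $w$ with $F(w)\le F(w^{(0)})$ is within distance $1$, in this norm, of a minimizer.

Steepest Descent has error $O(1/k)$ on such instances \citep{klos}. For $\ell_\infty$, the usual analysis of Mirror Descent loses a factor of $d$, because strongly convex potentials have large range on the cube \citep[see][]{sherman}. We show that no potential avoids this loss, whether or not it is strongly convex, and that a metric tensor does.

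\begin{theorem}\label{thm:sep}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For every norm and every horizon $N$, there is a smooth periodic metric tensor $H$, with $v^\top H(w)v\ge\|v\|^2$ for all $w,v$, such that \eqref{eq:mmd} with $\eta=1$ satisfies, on every instance,
\[
F(w^{(k)})-F^*\le\frac4k\qquad\text{for }1\le k\le N .
\]
\item[(b)] Let the norm be $\ell_\infty$. Let $\psi:\R^d\to\R$ be strictly convex and differentiable, with $\nabla\psi$ onto $\R^d$, and let $\eta>0$. There is an instance on which Mirror Descent with potential $\psi$ and stepsize $\eta$ satisfies
\[
F(w^{(k)})-F^*\ge\frac1{128}\qquad\text{for }0\le k\le\frac d{16}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $c>0$ with $2c|g|^2\le\|g\|_*^2$ for all $g$, and let
\[
\cK=\big\{K\succeq\tfrac c4I:\ g^\top Kg\le\|g\|_*^2\ \text{ for all }g\big\}.
\]
This set is compact and convex, and contains $cI$ in its interior. By convex conjugation, $v^\top K^{-1}v\ge\|v\|^2$ for every $K\in\cK$.

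Given $g\ne0$, take $z$ with $\|z\|=1$ and $\ip gz=\|g\|_*$. Then $K=\frac34zz^\top+\frac c4I$ lies in $\cK$ and has $g^\top Kg>\frac34\|g\|_*^2$. A partition of unity on $\PP$ therefore gives a continuous $V(g)$ that satisfies \eqref{eq:adm} and $\ip g{V(g)}\ge\frac34\|g\|_*^2$. By Proposition~\ref{prop:periodic}, there is a periodic medium whose step $D=w-\Phi_P(w,g)$ satisfies
\[
\ip gD\ge\tfrac12\|g\|_*^2\qquad\text{for all }w\text{ and all }g\text{ with }1/N\le\|g\|_*\le1 .
\]

The rest is the usual analysis of Steepest Descent. By \eqref{eq:basic}, every step has the form $D=Kg$ with $K\in\cK$, so $\|D\|^2\le D^\top K^{-1}D=\ip gD$. For $g=\nabla F(w)$, smoothness gives $F(w-D)\le F(w)-\frac12\ip gD$. The errors $e_k=F(w^{(k)})-F^*$ are thus nonincreasing. Each iterate is within distance $1$ of a minimizer, so $e_k\le\|\nabla F(w^{(k)})\|_*\le1$. If $e_k\le1/N$, we are done. Otherwise $e_{j+1}\le e_j-e_j^2/4$ for all $j<k$. This gives $1/e_{j+1}\ge1/e_j+1/4$, and so $e_k\le4/k$.

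(b) Replacing $\psi$ by $\psi/\eta$, we may take $\eta=1$. The iterates are then $w^{(k)}=\nabla\psi^*(\theta_k)$, where $\theta_{k+1}=\theta_k-\nabla F(w^{(k)})$. Put $\gamma=1/8$.

Suppose first that, for some $\theta$ and some signed coordinate vector $a$, the numbers $x_0=\ip a{\nabla\psi^*(\theta)}$ and $x_1=\ip a{\nabla\psi^*(\theta+\gamma a)}$ satisfy $x_1-x_0\ge2\gamma$. Consider the instance
\[
F(w)=\tfrac12\dist\big(\ip aw,[x_0+\gamma,x_1-\gamma]\big)^2,\qquad w^{(0)}=\nabla\psi^*(\theta).
\]
The gradients alternate between $-\gamma a$ and $\gamma a$. The method cycles between two points forever, with error $\gamma^2/2=1/128$.

Otherwise, convexity of $\psi^*$ gives, for all $\theta$ and all signed coordinate vectors $a$,
\[
\psi^*(\theta+\gamma a)-\psi^*(\theta)\le\gamma\ip a{\nabla\psi^*(\theta+\gamma a)}\le\gamma\ip a{\nabla\psi^*(\theta)}+2\gamma^2 .
\]
Start at $\theta_0=\nabla\psi(0)$ and move by $\pm\gamma$ in each coordinate in turn, choosing the sign that makes the last inner product nonpositive. This produces $\sigma\in\{\pm1\}^d$ with $\psi^*(\theta_0+\gamma\sigma)-\psi^*(\theta_0)\le d/32$. The convex function $f(\tau)=\psi^*(\theta_0+\tau\sigma/d)-\psi^*(\theta_0)$ has $f(0)=f'(0)=0$ and $f(d/8)\le d/32$. Hence $0\le f'\le1/2$ on $[0,d/16]$. Consider the instance
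\[
F(w)=\tfrac12\big(\ip\sigma w/d-1\big)^2,\qquad w^{(0)}=0 .
\]
Here $\theta_k=\theta_0+\tau_k\sigma/d$ and $\ip\sigma{w^{(k)}}/d=f'(\tau_k)$, where $\tau_0=0$ and $\tau_{k+1}=\tau_k+1-f'(\tau_k)$. By induction, $0\le\tau_k\le k$ for $k\le d/16$. At all these iterates the error is at least $1/8$.
\end{proof}

For accuracy $1/200$, a suitable metric tensor thus needs at most $800$ gradients in every dimension $d\ge3$, while every potential needs more than $d/16$. The order $d$ is exact, since Euclidean gradient descent has error $O(d/k)$ on these instances. Part (b) concerns the iterates of constant-stepsize Mirror Descent, which is the Hessian case of \eqref{eq:mmd}. It does not cover averaged or accelerated variants.

\section{Importance of the Dimension}

In the plane, paths with different gradients cannot pass around one another. This imposes a constraint beyond \eqref{eq:adm}.

\begin{proposition}
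Let $d=2$, and suppose that the updates of media $P_n$ converge to a law $V(g)$ that does not depend on $w$. If $g,g'$ are unit vectors with $\det(g,g')>0$ and $|g-g'|\le\alpha/(2\beta)$, then $\det(V(g),V(g'))\ge0$.
\end{proposition}

\begin{proof}
Use positively oriented orthonormal coordinates with first axis $g$. The fields $P_ng$ and $P_ng'$ both have first component at least $\alpha/2$, so their forward integral curves from the origin are graphs over this axis. Since $\det(P_ng,P_ng')=\det P_n\cdot\det(g,g')>0$, the second field has the larger slope at every point. By comparison for scalar differential equations, its curve stays above that of the first. The curves converge to the rays through $V(g)$ and $V(g')$, which inherit this order.
\end{proof}

For example, let $I$ be an interior point of $\cK$, and let $V$ rotate each vector of polar angle $\vartheta$ through the angle $\sin(2j\vartheta)/j$. For a large integer $j$, this law is Lipschitz and satisfies \eqref{eq:adm}. However, $\vartheta+\sin(2j\vartheta)/j$ is not monotone, so $V$ is not a limit. The assumption $d\ge3$ in Theorem~\ref{thm:main} therefore cannot be weakened to $d\ge2$.

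\section{Summary}

We characterized the locally Lipschitz laws that are limits of Mirrorless Mirror Descent in dimension at least three. The only restrictions are homogeneity, oddness and the bounds on the metric. The same construction places Steepest Descent in the closure of the Riemannian methods, and it gives a metric tensor that beats every potential by a factor of order $d$.

Our argument uses compactness and gives no bound on the derivatives of the metric. How rapidly a metric must oscillate to achieve this gain remains open, as does the question of whether preserving the order of directions is the only additional constraint in the plane.

\begin{thebibliography}{99}

\bibitem[Amari(1998)]{amari}
S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 1998.

\bibitem[Aubin and Cellina(1984)]{ac}
J.-P. Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.

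\bibitem[Barakat et~al.(2026)]{barakat}
A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

\bibitem[B\'arta et~al.(2012)]{bcf}
T.~B\'arta, R.~Chill, and E.~Fa\v{s}angov\'a. Every ordinary differential equation with a strict Lyapunov function is a gradient system. \emph{Monatshefte f\"ur Mathematik}, 2012.

\bibitem[Bernstein and Newhouse(2024)]{bn}
J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

\bibitem[Braides et~al.(2002)]{bbf}
A.~Braides, G.~Buttazzo, and I.~Fragal\`a. Riemannian approximation of Finsler metrics. \emph{Asymptotic Analysis}, 31(2):177--187, 2002.

\bibitem[Filippov(1988)]{filippov}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

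\bibitem[Gunasekar et~al.(2018)]{glss}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

\bibitem[Gunasekar et~al.(2021)]{gws}
S.~Gunasekar, B.~Woodworth, and N.~Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. In \emph{AISTATS}, 2021. arXiv:2004.01025.

\bibitem[Kainth et~al.(2022)]{kwr}
A.~S. Kainth, T.-K.~L. Wong, and F.~Rudzicz. Conformal mirror descent with logarithmic divergences. arXiv:2209.02938, 2022.

\bibitem[Kelner et~al.(2014)]{klos}
J.~Kelner, Y.~T. Lee, L.~Orecchia, and A.~Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. In \emph{SODA}, 2014.

\bibitem[Mielke et~al.(2020)]{mmp}
A.~Mielke, A.~Montefusco, and M.~A. Peletier. Exploring families of energy-dissipation landscapes via tilting: three types of EDP convergence. arXiv:2001.01455, 2020.

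\bibitem[Milton(2002)]{milton}
G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Ostrand(1965)]{ostrand}
P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bulletin of the American Mathematical Society}, 1965.

\bibitem[Sherman(2017)]{sherman}
J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem[Vyas and Bullins(2026)]{vb}
A.~Vyas and B.~Bullins. Mirror-free proximal methods. arXiv:2603.20918, 2026.

\end{thebibliography}

\end{document}
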